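# A SARD THEOREM FOR LOWER DINI DERIVATIVES OF CONVEX-VALUED MAPS, SHARP IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have convex values and let $m\le3$; no continuity or measurability is assumed. We prove that for almost every $x$ and *every* $y\in F(x)$, the lower Dini derivative at $(x,y)$ has a convex graph, provided that $n=1$ or that $F$ is semidifferentiable there. Lipschitz examples show that neither this proviso nor the bound on $m$ can be dropped. For locally Lipschitz quasiconvex constraints in at most three variables, we deduce a multiplier rule valid for almost every right-hand side and all smooth or convex objectives at once. It fails in four variables.

## 1. INTRODUCTION

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, let $F:X\rightrightarrows Y$, and let $D_lF(x,y)$ be the lower Dini derivative of Penot [11] at a point of the graph. Khan and Raciti [8] call $F$ *locally convex* at $(x,y)$ if this derivative has a convex graph, and *regular* if it also has no empty values. Regularity is the hypothesis on which their multiplier rule rests. For a single-valued Lipschitz map it amounts to differentiability, so Rademacher's theorem provides it almost everywhere.

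We study the set-valued counterpart of this fact:

> (R) For almost every $x$, the map $F$ is regular at $(x,y)$ for every $y\in F(x)$.

The last quantifier matters in optimisation. The point $y$ is selected by the objective, and it may lie in any null subset of the boundary of $F(x)$. Some assumption on the values is needed, since (R) fails for the constant map whose value is a cross. We assume that the values are convex.

The closest earlier work is that of Daniilidis and Quincampoix [3], who consider convexity of the contingent derivative. They obtain it at every point of almost every value when the values are simplices with Lipschitz vertices. For strictly convex bodies, under a strengthened ("isotropic") Lipschitz condition, they obtain it at almost every boundary point of almost every value. Other generic statements covering whole fibres, such as those in [2, 7], assume that the graph is semialgebraic or tame. For $n=m=1$, local convexity is governed by the classical theorem that the upper right derivate of an arbitrary function is smaller than its lower left derivate at only countably many points [13, Chapter IX].

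We determine exactly when (R) holds for all Lipschitz maps with compact convex values: it does so if and only if $m=1$, or $n=1$ and $m\le3$. If the maps are also required to be everywhere semidifferentiable, the condition becomes $m\le3$, for every $n$. The convexity assertions behind this classification hold for arbitrary convex-valued maps. They extend to every $m$ at the points where $D_lF(x,y)(0)$ contains no three-dimensional subspace.

The argument is of Sard type. At a failure of convexity along a line we choose a suitable normal $p$ and show that $x$ varies at most quadratically with a projection of $y+p$. The parameter $y+p$ is Minty's [9], the borderline measure estimate follows Bates [1], and the four-dimensional example uses Whitney's idea [16]. The same dimensional threshold is known for critical values of distance functions [4, 5]; see also [10] for differences of convex functions.

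Section 2 fixes notation and recalls three tools. Section 3 states the results and proves them through a series of lemmas. Section 4 comments on their scope.

## 2. PRELIMINARIES

All norms are Euclidean, $\operatorname{dist}(a,\emptyset)=\infty$, and $\mathcal H^s$ is Hausdorff outer measure. "Null" and "almost every" refer to Lebesgue measure. We write $T(S,z)$ for the contingent cone and $\pi:X\times Y\to X$ for the projection. A *Lipschitz* set-valued map has nonempty compact values and is Lipschitz for the Hausdorff distance.

**DEFINITION 2.1.** Let $z=(x,y)\in\operatorname{gph}F$. Then $v\in D_lF(z)(u)$ means that
$$\lim_{t\downarrow0,\ u'\to u}t^{-1}\operatorname{dist}\big(y+tv,F(x+tu')\big)=0 .$$
Replacing the limit by the lower limit gives the contingent derivative $D_cF(z)$, whose graph is $T(\operatorname{gph}F,z)$. The map $F$ is *semidifferentiable* at $z$ if $D_lF(z)=D_cF(z)$.

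**REMARK 2.1.** Put $D=D_lF(z)$. The sets $D(u)$ are closed, and $D(\lambda u)=\lambda D(u)$ for $\lambda>0$. Thus $D(0)$ is either empty or a closed cone containing $0$. For a Lipschitz map one may take $u'=u$ in both derivatives.

We always have $D(0)\subset T(F(x),y)\subset D_cF(z)(0)$. The first inclusion is an equality if $F$ is Lipschitz and convex-valued, or if $F$ is semidifferentiable at $z$. In the latter case $0\in D(0)$ gives $\operatorname{dist}(y,F(x+tu))\le t$ for all small $t$ and $u$. By compactness and homogeneity, $D=D_cF(z)$ then has no empty values.

For a locally Lipschitz real function $f$, we denote by $f^+(x;u)$ and $f^-(x;u)$ the upper and lower limits of $(f(x+tu)-f(x))/t$ as $t\downarrow0$. Both are Lipschitz and positively homogeneous in $u$.

**LEMMA 2.1.** ([14, Chapter VI]) *Let $E\subset\mathbb R^d$ be nonempty and compact. There are a locally finite smooth partition of unity $(\chi_i)$ on $\mathbb R^d\setminus E$, points $w_i\in E$ and a constant $c$ such that $|a-w_i|\le c\operatorname{dist}(a,E)$ on the support of $\chi_i$, and*
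$$\sum_i|\nabla^k\chi_i(a)|\le c\operatorname{dist}(a,E)^{-k}\qquad(k=1,2).$$

**LEMMA 2.2.** (See [6].) *An $L$-Lipschitz map $F:\mathbb R\rightrightarrows Y$ has an $L$-Lipschitz selection through each point of its graph.*

The last tool is an estimate of the kind used in [1]. We include its proof.

**LEMMA 2.3.** *Let $E\subset\mathbb R^d$ be compact, $d\ge1$, and let $\gamma:E\to\mathbb R$ satisfy $|\gamma(w)-\gamma(w')|\le C|w-w'|^2$. Then $\mathcal H^{d/2}(\gamma(E))=0$.*

**PROOF:** A set of diameter $r$ has an image of diameter at most $Cr^2$, so null subsets of $E$ have $\mathcal H^{d/2}$-null images. It remains to treat the set $E^*$ of density points of $E$.

Fix $k\in\mathbb N$ and $w\in E^*$. If $w'\in E$ is close enough to $w$, each point $w+(i/k)(w'-w)$, $0\le i\le k$, is within $|w'-w|/(2k)$ of $E$. Hence $w$ and $w'$ are joined in $E$ by $k$ steps of length at most $2|w'-w|/k$, and
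$$|\gamma(w')-\gamma(w)|\le 4Ck^{-1}|w'-w|^2 .$$
Let $E_j$ consist of those $w\in E^*$ for which this holds for all $w'\in E$ with $|w'-w|\le1/j$. Covering $E$ by a fine grid gives $\mathcal H^{d/2}(\gamma(E_j))\le C'k^{-d/2}$, with $C'$ independent of $j$ and $k$. The sets $E_j$ increase to $E^*$, and $\mathcal H^{d/2}$ is a regular outer measure, so the same bound holds for $\gamma(E^*)$. Let $k\to\infty$. ∎

## 3. A SARD THEOREM

**DEFINITION 3.1.** Let $z\in\operatorname{gph}F$ and $D=D_lF(z)$. We denote by $\ell(z)$ the largest dimension of a subspace contained in $D(0)$, with $\ell(z)=0$ if $D(0)=\emptyset$. We call $z$ a *kink* if $D(0)\ne\emptyset$ and $D(u)+D(-u)\not\subset D(0)$ for some $u\neq0$.

**THEOREM 3.1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be any map with convex, possibly empty, values. There is a null set $N\subset\mathbb R^n$ such that the following statements hold at every $z=(x,y)\in\operatorname{gph}F$ with $x\notin N$ and*
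$$\ell(z)\le2\quad\text{or}\quad\ell(z)=m. \tag{1}$$

*(a) If $n=1$, then $F$ is locally convex at $z$.*

*(b) If $F$ is semidifferentiable at $z$, then $F$ is regular at $z$. If in addition $\ell(z)\le1$ or $\ell(z)=m$, there is a linear map $A$ with $D_lF(z)(u)=Au+T(F(x),y)$ for all $u$.*

*For $m\le3$, condition (1) holds at every point of the graph. For $n=1$, the set of $x$ at which local convexity fails for some $y$ is countable if $m=1$, and $\mathcal H^{1/2}$-null if $m=2$.*

**THEOREM 3.2.** *In each of the following cases there is a Lipschitz map $F:\mathbb R^n\rightrightarrows\mathbb R^m$, whose values are convex with nonempty interior, having the stated property.*

*(a) $n\ge1$, $m\ge4$: the map is semidifferentiable on its whole graph, but every value $F(x)$ contains a point $y$ with $\ell(x,y)=3$ at which $F$ is not locally convex.*

*(b) $n\ge2$, $m\ge2$: every value $F(x)$ contains a point $y$ with $\ell(x,y)=1$ at which $F$ is not locally convex.*

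*(c) $n\ge1$, $m\ge2$: every value $F(x)$ contains a point $y$ at which $D_cF(x,y)$ has a nonconvex graph.*

*(d) $n=1$, $m=2$, with $\alpha<1/2$ given: the set of $x$ at which local convexity fails for some $y$ has Hausdorff dimension greater than $\alpha$.*

**COROLLARY 3.1.** *Consider the class of Lipschitz convex-valued maps $\mathbb R^n\rightrightarrows\mathbb R^m$.*

*(a) All its members satisfy (R) if and only if $m=1$, or $n=1$ and $m\le3$.*

*(b) All its everywhere semidifferentiable members satisfy (R) if and only if $m\le3$.*

*(c) All its members have a convex contingent derivative at every point of almost every value if and only if $m=1$.*

**COROLLARY 3.2.** *Let $g_1,\dots,g_k:\mathbb R^m\to\mathbb R$ be locally Lipschitz and quasiconvex, and let $m\le3$. Almost every $h\in\mathbb R^k$ has the following property. Let $f$ be any locally Lipschitz function, and let $\bar y$ be a local minimiser of $f$ subject to $g_i(y)\le h_i$ $(1\le i\le k)$ at which $f^+(\bar y;\cdot)$ is convex. Then there are $\lambda_0,\dots,\lambda_k\ge0$, not all zero, such that $\lambda_i(g_i(\bar y)-h_i)=0$ for $i\ge1$ and*
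$$\lambda_0f^+(\bar y;v)+\sum_{i=1}^k\lambda_ig_i^+(\bar y;v)\ge0\quad\text{for every }v. \tag{2}$$
*For $m\ge4$ there is a single locally Lipschitz quasiconvex constraint such that, for every $h\in\mathbb R$, some linear $f$ has a minimiser without such multipliers.*

Four lemmas prepare the proof of Theorem 3.1. In them $F$ is convex-valued, $z=(x,y)\in\operatorname{gph}F$ and $D=D_lF(z)$.

**LEMMA 3.1.** *Each $D(u)$ is convex, and $D(u)+D(0)\subset D(u)$. Suppose that $z$ is not a kink, and that $n=1$ or $D(0)\neq\emptyset$. Then $\operatorname{gph}D\cap(\mathbb Re\times Y)$ is convex for every $e\ne0$.*

**PROOF:** The distance to a convex set is a convex function, so $D(u)$ is convex. Let $v\in D(u)$ and $v_0\in D(0)$. Let $t\downarrow0$ and $u'\to u$, and put $s=\sqrt t$. Since $tu'=s(su')$ and $su'\to0$, the set $F(x+tu')$ contains points $y+tv+o(t)$ and $y+sv_0+o(s)$. Their combination with weights $1-s$ and $s$ is $y+t(v+v_0)+o(t)$. Hence $v+v_0\in D(u)$.

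For the last assertion it suffices to check closure under addition. The first two assertions deal with all pairs of multiples of $e$ except those of opposite signs. So let $v_\pm\in D(\pm e)$. If $n=1$, the existence of these vectors gives $\operatorname{dist}(y,F(\xi))=O(|\xi-x|)$, and hence $0\in D(0)$. Thus $D(0)\ne\emptyset$ under either hypothesis, and $v_++v_-\in D(0)$ because $z$ is not a kink. For $\alpha\ge\beta>0$ we obtain
$$\alpha v_++\beta v_-=(\alpha-\beta)v_++\beta(v_++v_-)\in D((\alpha-\beta)e).$$
The case $\beta>\alpha$ is symmetric. ∎

Without continuity, the normal cone to $F(x)$ need not describe $D(0)$. We replace it as follows:
$$\rho(x,a):=\inf_{r>0}\ \sup_{|\xi-x|<r}\operatorname{dist}(a,F(\xi)),$$
$$P(z):=\{p\in Y:\ \langle p,a-y\rangle\le\rho(x,a)\text{ for all }a\in Y\}.$$
The set $P(z)$ is convex and contains $0$.

**LEMMA 3.2.** *If $D(0)\ne\emptyset$, then $D(0)=\{v:\langle p,v\rangle\le0\text{ for all }p\in P(z)\}$. In particular, $P(z)$ spans a subspace of dimension $m-\ell(z)$.*

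**PROOF:** If $v\in D(0)$, then $\rho(x,y+tv)=o(t)$, so $\langle p,v\rangle\le0$ for all $p\in P(z)$.

Let $v\notin D(0)$. There are $c>0$, $t_k\downarrow0$ and $x_k=x+o(t_k)$ with $\operatorname{dist}(y+t_kv,F(x_k))\ge ct_k$. Since $0\in D(0)$, we also have $\operatorname{dist}(y,F(x_k))=o(t_k)$. In particular, $F(x_k)$ is nonempty for large $k$. Separation gives unit vectors $p_k$ with $\langle p_k,b-y-t_kv\rangle\le-ct_k$ for all $b\in F(x_k)$. Therefore
$$\langle p_k,a-y\rangle\le\operatorname{dist}(a,F(x_k))+t_k(\langle p_k,v\rangle-c)\quad\text{for all }a\in Y.$$
A cluster point $p$ of $(p_k)$ thus lies in $P(z)$. Taking $a=y$ and dividing by $t_k$ gives $\langle p,v\rangle\ge c$. This proves the formula, which shows that the largest subspace in $D(0)$ is $P(z)^\perp$. ∎

The next lemma is the main step.

**LEMMA 3.3.** *Let $0\le d<m$. The set of $x$ for which there is a kink $z=(x,y)$ with $\ell(z)=d$ is covered by countably many compact sets with the following property. Each of them meets every line of some fixed direction in an $\mathcal H^{d/2}$-null set if $d\ge1$, and in at most one point if $d=0$.*

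**PROOF:** At such a kink, choose $u\ne0$ and $v_\pm\in D(\pm u)$ with $v_++v_-\notin D(0)$. The span $V$ of $P(z)$ has dimension $m-d$. Hence there is a set $J$ of $m-d$ coordinates for which the projection $p\mapsto p_J$ maps $V$ bijectively onto $\mathbb R^J$.

The convex set $P(z)$ is contained in the closure of its interior relative to $V$. By Lemma 3.2, the set $\{p\in P(z):\langle p,v_++v_-\rangle>0\}$ therefore has nonempty interior in $V$. Choose a member $p$ for which $q:=p_J$ is rational, and a rational $\delta>0$ with
$$\langle p,v_++v_-\rangle>4\delta .$$

By Definition 2.1, $\operatorname{dist}(y+tv_\pm,F(x\pm tu'))\le\delta t$ for all small $t>0$ and all $u'$ in an open neighbourhood of $u$. Consequently there are a rational vector $e\ne0$ and $j\in\mathbb N$ such that
$$\rho(x\pm tu',y+tv_\pm)\le\delta t\quad\text{whenever }0<t\le1/j,\ |u'-e|\le1/j. \tag{3}$$

There are only countably many possibilities for $(J,q,\delta,e,j)$. Fix one, and consider all quintuples $(x,y,p,v_+,v_-)$ that give rise to it. By continuity and separability, they can be divided into countably many bounded pieces such that any two members of a piece satisfy
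$$|x'-x|\le|e|/j,\qquad \langle p',v_+\rangle+\langle p,v'_-\rangle\ge3\delta. \tag{4}$$
Here primes refer to the second member. Fix a piece. To each of its members assign the vector $w\in\mathbb R^d$ formed by the coordinates of $y+p$ outside $J$.

Suppose that two members satisfy $x'=x+tu'$, with $t$ and $u'$ as in (3). From $p'\in P(x',y')$, $p\in P(x,y)$ and (3) we get
$$\langle p',y+tv_+-y'\rangle\le\delta t,\qquad\langle p,y'+tv'_--y\rangle\le\delta t .$$
Adding these inequalities and using (4) gives $\delta t\le\langle p'-p,y'-y\rangle$. Since $p_J=p'_J=q$, only the coordinates outside $J$ contribute to this inner product. The inequality $4\langle a,b\rangle\le|a+b|^2$ in $\mathbb R^d$ now yields
$$4\delta t\le|w'-w|^2. \tag{5}$$

Let $\Gamma$ be the closure of the set of pairs $(x,w)$ coming from the piece. It is compact. If $(x,w)$ and $(x+te,w')$ lie in $\Gamma$ and $t>0$, then $t\le1/j$ by (4). We may apply (5) to approximating pairs, with this same $t$ and with $u'\to e$. Hence (5) also holds for these two points of $\Gamma$.

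Fix a line $x_0+\mathbb Re$, and let $E$ be the compact set of all $w$ such that $(x_0+\tau e,w)\in\Gamma$ for some $\tau$. By (5), $\tau$ is a function $\gamma(w)$ of $w$, and
$$|\gamma(w)-\gamma(w')|\le(4\delta)^{-1}|w-w'|^2.$$
If $d=0$, then $\gamma(E)$ has at most one point. Otherwise it is $\mathcal H^{d/2}$-null by Lemma 2.3. The projections of the sets $\Gamma$ onto $X$ form the required cover. ∎

To handle several parameters, we sort points by the translations that preserve their tangent cones. This device is familiar in geometric measure theory; see [15]. For a closed cone $K\ni0$ in $X\times Y$, not necessarily convex, put
$$\Lambda(K):=\{\zeta:K+\zeta=K\}.$$
This is a subspace contained in $K$. At a point $z$ of semidifferentiability we write $K_z:=\operatorname{gph}D_lF(z)$.

**LEMMA 3.4.** *Let $Z$ be the set of points of semidifferentiability at which $\dim\Lambda(K_z)\le n$ and $\pi\Lambda(K_z)\ne X$. Then $\pi Z$ is null.*

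**PROOF:** Put $S=\operatorname{gph}F$ and $d_K=\operatorname{dist}(\cdot,K)$. For $z\in Z$, the upper and lower limits of the sets $(S-z)/t$ both equal $K_z$. Hence
$$t^{-1}\operatorname{dist}(z+ta,S)\to d_{K_z}(a)\quad(t\downarrow0), \tag{6}$$
and the convergence is locally uniform in $a$ because these functions are $1$-Lipschitz.

Fix $0<\eta\le1/2$. We claim that $Z$ is covered by countably many compact sets $B$, each having a subspace $\Lambda$ with $\dim\Lambda\le n$, $\pi\Lambda\ne X$ and
$$\operatorname{dist}(z'-z,\Lambda)\le\eta|z'-z|\quad\text{for all }z,z'\in B. \tag{7}$$

Let $K$ be one of the cones $K_z$, $z\in Z$. If $\zeta\notin\Lambda(K)$, the functions $d_K(\cdot+\zeta)$ and $d_K$ differ. By compactness there are $R,\theta>0$, depending on $K$ and $\eta$, such that
$$\max_{|a|\le R}|d_K(a+\zeta)-d_K(a)|>2\theta\quad\text{if }|\zeta|=1,\ \operatorname{dist}(\zeta,\Lambda(K))\ge\eta. \tag{8}$$
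Let $Z(K,j)$ be the set of $z\in Z$ such that
$$|t^{-1}\operatorname{dist}(z+ta,S)-d_K(a)|\le\theta\quad\text{for }|a|\le R+1,\ 0<t\le1/j.$$
The family $\{d_{K_z}:z\in Z\}$ is separable and metrisable for locally uniform convergence. It is therefore covered by countably many of the open sets $\{g:\max_{|a|\le R+1}|g(a)-d_K(a)|<\theta\}$. By (6), countably many sets $Z(K,j)$ cover $Z$.

Let $z,z'\in Z(K,j)$ with $0<t:=|z'-z|\le1/j$, and put $\zeta=(z'-z)/t$. Since $z'+ta=z+t(a+\zeta)$, we have $|d_K(a+\zeta)-d_K(a)|\le2\theta$ for $|a|\le R$. By (8), $\operatorname{dist}(\zeta,\Lambda(K))<\eta$. Cutting each $Z(K,j)$ into countably many sets of diameter at most $1/j$ and taking closures proves the claim.

For $\eta=1/2$, condition (7) makes the orthogonal projection onto $\Lambda$ bi-Lipschitz on $B$. So $Z$ is a countable union of sets $Z'$ with $\mathcal H^n(Z')<\infty$. Fix such a set $Z'$, and now let $\eta$ be arbitrarily small.

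Given $B$ as in (7), choose a unit vector $\nu\in X$ orthogonal to $\pi\Lambda$. Let $M:X\to X$ multiply $\nu$ by $1/\eta$ and fix $\nu^\perp$. By (7), $M\pi$ is $2$-Lipschitz on $B$. As $\det M=1/\eta$,
$$\mathcal H^n(\pi A)\le2^n\eta\,\mathcal H^n(A)\quad\text{for every }A\subset B .$$
Replace the sets $B$ by disjoint Borel subsets with the same union, intersect these with $Z'$, and sum. This gives $\mathcal H^n(\pi Z')\le2^n\eta\,\mathcal H^n(Z')$. Let $\eta\downarrow0$. ∎

**PROOF OF THEOREM 3.1.** Let $N$ be the union of $\pi Z$ and the compact sets given by Lemma 3.3 for $d\le\min\{2,m-1\}$. An $\mathcal H^{d/2}$-null subset of a line has length zero when $d=1$ or $2$. Hence $N$ is null, by Fubini's theorem and Lemma 3.4.

A point with $\ell(z)=m$ has $D(0)=Y$ and is never a kink. Thus no point satisfying (1) with $x\notin N$ is a kink, and Lemma 3.1 gives (a). For $n=1$ and $m\le2$, every failure of local convexity is a kink with $\ell(z)\le m-1$, so Lemma 3.3 gives the last assertion of the theorem.

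For (b), recall from Remark 2.1 that $D$ has no empty values and that $D(0)=T(F(x),y)$. Put $K=K_z$ and $\Lambda=\Lambda(K)$. There are two cases.

(i) $\pi\Lambda=X$. Choose a linear map $A$ with $(u,Au)\in\Lambda$ for all $u$. Then $D(u)=Au+D(0)$, and $K$ is convex. This case includes $\ell(z)=m$, since then $K=X\times Y$ by Lemma 3.1.

(ii) $\pi\Lambda\ne X$. Now $\ell(z)\le2$, and $\dim\Lambda\ge n+1$ because $z\notin Z$. The kernel of $\pi|_\Lambda$ is a subspace of $\{0\}\times D(0)$, so
$$n-1\ge\dim\pi\Lambda\ge n+1-\ell(z).$$
This forces $\ell(z)=2$ and $\dim\pi\Lambda=n-1$. For any $e\notin\pi\Lambda$ we then have
$$K=\Lambda+\big(K\cap(\mathbb Re\times Y)\big).$$
The second summand is convex by Lemma 3.1, and hence so is $K$.

Since (ii) cannot occur when $\ell(z)\le1$ or $\ell(z)=m$, the proof is complete. ∎

All the examples come from one construction.

**LEMMA 3.5.** *Let $E\subset\mathbb R^d$ be nonempty and compact. Let $f_w:X\to[-1,1]$, $w\in E$, be $1$-Lipschitz functions with*
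$$\sup_x|f_w(x)-f_{w'}(x)|\le C|w-w'|^2. \tag{9}$$
*There is a Lipschitz map $F:X\rightrightarrows\mathbb R^{d+1}$, whose values are convex with nonempty interior, with the following property. For all $x\in X$ and $w\in E$ there is $y\in F(x)$ with $\ell(x,y)=d$ such that $D_lF(x,y)$ has a convex graph exactly when $f_w^+(x;\cdot)$ is convex, and $D_cF(x,y)$ has a convex graph exactly when $f_w^-(x;\cdot)$ is convex. If all $f_w$ are directionally differentiable, $F$ is everywhere semidifferentiable.*

**PROOF:** After a dilation, $E$ lies in the unit ball. With the notation of Lemma 2.1, put $\psi(x,w)=f_w(x)$ for $w\in E$, and
$$\psi(x,a)=\sum_i\chi_i(a)f_{w_i}(x)\quad\text{for }a\notin E.$$
Then $|\psi|\le1$, and $\psi$ is $1$-Lipschitz in $x$. If $w\in E$ and $a$ lies in the support of $\chi_i$, then $|w_i-w|\le(c+1)|a-w|$. Hence (9) gives
$$|\psi(x,a)-f_w(x)|\le C'|a-w|^2\qquad(w\in E,\ a\in\mathbb R^d). \tag{10}$$
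In particular $\nabla_a\psi=0$ on $E$. For $a\notin E$, take $w\in E$ nearest to $a$ and differentiate $\psi-f_w=\sum_i\chi_i\,(f_{w_i}-f_w)$ with $w$ fixed. After enlarging $C'$, we obtain
$$|\nabla_a\psi|\le C'\operatorname{dist}(a,E),\qquad|\nabla_a^2\psi|\le C'.$$
So $\nabla_a\psi(x,\cdot)$ is $C'$-Lipschitz: use the first bound for segments that meet $E$, and the second for the others. Fix $0<\varepsilon\le1/2$ with $\varepsilon C'\le1$. Then $|a|^2+\varepsilon\psi(x,a)$ is convex in $a$.

For $y=(a,s)\in\mathbb R^d\times\mathbb R$ define
$$\Phi(x,y)=|y|^2+\varepsilon\psi(x,a)-4,\qquad F(x)=\{y:\Phi(x,y)\le0\}.$$
These sets are compact, convex and uniformly bounded, and they contain the unit ball. Since $\Phi(x,0)\le-3$, convexity along the segment $[0,y]$ gives
$$\operatorname{dist}(y,F(x))\le\tfrac13|y|\max\{\Phi(x,y),0\}.$$
In particular, $F$ is Lipschitz. On bounded sets $\max\{\Phi,0\}$ is in turn at most a constant multiple of this distance, because $\Phi$ is locally Lipschitz.

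It follows that where $\Phi(z)=0$, the graphs of $D_lF(z)$ and $D_cF(z)$ are $\{\Phi^+(z;\cdot)\le0\}$ and $\{\Phi^-(z;\cdot)\le0\}$. Where $\Phi(z)<0$, both graphs are the whole space. If all $f_w$ are directionally differentiable, then so is $\psi$, by (10) on $X\times E$ and by local finiteness elsewhere. This gives the last assertion.

Given $x$ and $w\in E$, take $y=(w,s)$ with $s>0$ and $\Phi(x,y)=0$. By (10),
$$\Phi^\pm\big((x,y);(u,v)\big)=2\langle y,v\rangle+\varepsilon f_w^\pm(x;u).$$
As $y\ne0$, the remaining assertions follow. ∎

**PROOF OF THEOREM 3.2.** It suffices to treat the smallest $m$ in each case. For larger $m$, multiply the values by a fixed cube and use one of its vertices. This preserves $\ell$, semidifferentiability and nonconvexity of the derivatives. We apply Lemma 3.5 to three families of functions.

*Cases (a) and (d).* Let $0<\lambda<1/2$, and let $\iota:\{0,1\}^d\to\{0,\dots,2^d-1\}$ be a bijection. For sequences $\omega_i\in\{0,1\}^d$ put
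$$w=\sum_{i\ge1}\lambda^i\omega_i,\qquad\gamma(w)=\sum_{i\ge1}\lambda^{2i}\iota(\omega_i).$$
The points $w$ form a compact set $E$. If two sequences first differ at place $i$, then
$$|w-w'|\ge\lambda^i\,\frac{1-2\lambda}{1-\lambda},\qquad|\gamma(w)-\gamma(w')|\le\frac{2^d\lambda^{2i}}{1-\lambda^2}.$$
Thus the directionally differentiable functions
$$f_w(x)=-\operatorname{dist}(x_1-\gamma(w),\mathbb Z) \tag{11}$$
satisfy (9). If $x_1\in\gamma(w)+\mathbb Z$, then $f_w^+(x;u)=-|u_1|$, which is not convex.

For $d=3$ and $\lambda=8^{-1/2}$, octal expansions show that $\gamma(E)=[0,1]$. This proves (a). For $d=1$, the set $\gamma(E)$ is a self-similar Cantor set of dimension $\log2/(2\log(1/\lambda))$. This tends to $1/2$ as $\lambda\uparrow1/2$, which proves (d).

*Case (b).* Put $\beta(s)=\max\{0,\tfrac14-\operatorname{dist}(s,\mathbb Z)\}$ and $r_k=100^{-k}$. For sequences $\sigma_k,\tau_k\in\{0,\tfrac12\}$ define
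$$w=\sum_{k\ge1}10^{-k}(2\sigma_k+4\tau_k),\qquad f_w(x)=\sup_k\,r_k\min\Big\{\beta\Big(\frac{x_1}{r_k}-\sigma_k\Big),\ \beta\Big(\frac{x_2}{r_k}-\tau_k\Big)\Big\}.$$
The points $w$ form a compact subset of $\mathbb R$, and each $f_w$ is $1$-Lipschitz. A first difference at place $k$ gives $|w-w'|\ge\frac23 10^{-k}$ and $|f_w-f_{w'}|\le r_k/4$. So (9) holds.

For every real $s$, either $\beta(s)=0$ or $\beta(s-\frac12)=0$. Given $x$, we can therefore choose $w$ so that both entries of every minimum vanish at $x$. Then $f_w$ vanishes on the lines through $x$ in the coordinate directions $e_1$ and $e_2$.

If $f_w^+(x;\cdot)$ were convex, it would be nonpositive on the span of $e_1$ and $e_2$. Since $f_w$ is nonnegative and Lipschitz, we would have $f_w(x+u)=o(|u|)$ on this plane. But for each $k$ the plane contains a vector $u$ with $|u|\le r_k$ and $f_w(x+u)\ge r_k/4$. This contradiction proves (b).

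*Case (c).* With the same index set, take instead
$$f_w(x)=-\sup_k\,r_k\,\beta(x_1/r_k-\sigma_k).$$
Again (9) holds. Given $x$, choose $w$ with $f_w(x)=0$. Then $f_w^-(x;\pm e_1)\le0$. For each $k$ there is $t$ with $|t|\le r_k/2$ and $f_w(x+te_1)\le-r_k/4$. Hence
$$f_w^-(x;e_1)+f_w^-(x;-e_1)\le-\tfrac12,$$
and $f_w^-(x;\cdot)$ is not convex. ∎

To pass from local convexity to regularity we need one more lemma.

**LEMMA 3.6.** *Let $F:\mathbb R\rightrightarrows Y$ be Lipschitz and convex-valued. For almost every $x$ and every $y\in F(x)$, the derivative $D_lF(x,y)$ has no empty values.*

**PROOF:** Apply Lemma 2.2 at a countable dense subset of the graph. This gives countably many equi-Lipschitz selections whose values are dense in every $F(x)$. The function $\dim F(x)$ is lower semicontinuous, so the sets $A_k=\{x:\dim F(x)=k\}$ are Borel. Almost every $x$ is a differentiability point of all the selections and a density point of the set $A_k$ containing it. Fix such an $x$, and let $y\in F(x)$.

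Choose selections $g_0,\dots,g_k$ from the family that are affinely independent at $x$. Let $M$ be the affine hull of $F(x)$, and let $T_t:M\to Y$ be the affine map taking each $g_i(x)$ to $g_i(x+t)$. Then $T_ty=y+tv+o(t)$ for some $v$.

For small $t\neq0$ with $x+t\in A_k$, the map $T_t$ is a bijection onto the affine hull of $F(x+t)$, with $2$-Lipschitz inverse. The convex set $T_t^{-1}F(x+t)$ contains the simplex with vertices $g_i(x)$, and hence a fixed closed ball of $M$, say with centre $b$ and radius $r>0$. Since $F$ is Lipschitz, it also contains a point $y_t$ with $|y_t-y|\le C|t|$, where $C>0$ is independent of $t$. With $s=C|t|/r<1$, it therefore contains
$$(1-s)y_t+s\Big(b+\frac{1-s}{s}(y-y_t)\Big)=y+s(b-y).$$
Applying $T_t$, we obtain
$$\operatorname{dist}\big(y+tv+(C/r)|t|(b-y),\,F(x+t)\big)=o(t).$$
Because $x$ is a density point of $A_k$ and $F$ is Lipschitz, this estimate extends to all $t\to0$. So $\pm v+(C/r)(b-y)\in D_lF(x,y)(\pm1)$. Finally, $0\in D_lF(x,y)(0)$ by Remark 2.1. ∎

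**PROOF OF COROLLARY 3.1.** Theorem 3.2 gives all the negative statements. Theorem 3.1(b) gives the positive part of (b). Theorem 3.1(a) and Lemma 3.6 give (R) for $n=1$ and $m\le3$.

It remains to consider $m=1$. Then $F=[g_1,g_2]$ with $g_1,g_2$ Lipschitz, and both functions are differentiable at almost every $x$. If $g_1(x)<g_2(x)$ at such a point, the two derivatives of $F$ at any $(x,y)$ have the same graph, which is a half-space or the whole space. If $g_1(x)=g_2(x)$, then $x$ minimises $g_2-g_1$, so both derivatives equal the linear map $g_1'(x)=g_2'(x)$. ∎

**PROOF OF COROLLARY 3.2.** Let $g$ be one of the constraints. Apply Theorem 3.1(a) to the convex-valued map $F(h)=\{y:g(y)\le h\}$, $h\in\mathbb R$, which need not be continuous. When $g(y)=h$, Definition 2.1 and the Lipschitz property of $g$ give
$$\{(u,v):g^+(y;v)<u\}\subset\operatorname{gph}D_lF(h,y)\subset\{(u,v):g^+(y;v)\le u\}.$$
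The last set is therefore the closure of the middle one. Hence, for almost every $h$, the function $g^+(y;\cdot)$ is convex at every point of the level set $\{g=h\}$.

Let each $h_i$ avoid the null set belonging to $g_i$. At a local minimiser $\bar y$, no $v$ satisfies both $f^+(\bar y;v)<0$ and $g_i^+(\bar y;v)<0$ for all active $i$. If finitely many finite convex functions are nowhere simultaneously negative, some nontrivial nonnegative combination of them is nonnegative [12, Theorem 21.1]. Setting $\lambda_i=0$ for inactive $i$ gives (2).

For the counterexample it suffices to take $m=4$, since further variables may be left free. Let $\psi$ and $\varepsilon$ be as in the proof of Lemma 3.5, for the family (11) with $n=1$, $d=3$ and $\lambda=8^{-1/2}$. Define $g(a,s)$ as the unique solution $h$ of
$$h-\varepsilon\psi(h,a)=|a|^2-s.$$
The left-hand side increases in $h$ at rate at least $1-\varepsilon$. So $g$ is well defined and locally Lipschitz, and
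$$\{g\le h\}=\{(a,s):|a|^2+\varepsilon\psi(h,a)-s\le h\}$$
is convex.

Given $h$, choose $w\in E$ with $h\in\gamma(w)+\mathbb Z$. Put $\bar y=(w,|w|^2-h)$ and $\varphi(a,s)=2\langle w,a\rangle-s$. Then $g(\bar y)=h$. The convex function describing $\{g\le h\}$ has derivative $\varphi$ at $\bar y$, so $\bar y$ minimises $f=-\varphi$ on that set.

By (10) and (11), the increment $\tau=g(\bar y+tv)-h$ satisfies $\tau+\varepsilon|\tau|=t\varphi(v)+O(t^2)$. Thus
$$g^+(\bar y;v)=\min\Big\{\frac{\varphi(v)}{1+\varepsilon},\ \frac{\varphi(v)}{1-\varepsilon}\Big\}.$$
Taking $\varphi(v)=\pm1$ in (2) gives $\lambda_1/(1-\varepsilon)\le\lambda_0\le\lambda_1/(1+\varepsilon)$, which forces $\lambda_0=\lambda_1=0$. ∎

## 4. CONCLUDING REMARKS

The results give a new reason for the choice of derivative made in [8]. For Lipschitz convex-valued maps from the line to $\mathbb R^2$ or $\mathbb R^3$, the lower Dini derivative is convex at every point of almost every value. The contingent derivative can be nonconvex somewhere in every value.

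Like Rademacher's theorem, Theorem 3.1 says nothing at a prescribed $x$. It is useful when $x$ is a parameter, as in Corollary 3.2, where a single exceptional set of right-hand sides serves for all objectives and all minimisers.

One question is left open. For $m\le2$, Theorem 3.1(b) shows that over almost every $x$, the derivative at each point of semidifferentiability has the form $u\mapsto Au+T(F(x),y)$. For $m=3$ we have proved that this derivative is convex, but we do not know whether it must have that form.
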